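# An Affine Scaling Interior Method with Gaussian Averaging for Polynomial and Smooth Monotone Variational Inequalities on Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang and Zhu proved that an affine scaling method converges for linearly constrained variational inequalities, assuming a positive definite Jacobian, nondegeneracy and strict complementarity. We give an affine scaling method for monotone problems on a polytope in $\mathbb R^n$ with $m$ inequalities and a known strictly feasible point. It averages the mapping over a Gaussian distribution shaped by the scaling matrix. For every monotone polynomial mapping of degree $d$, it reaches gap $\varepsilon$ in $\sqrt n\,\mathrm{poly}(d,\log m)\log(1/\varepsilon)$ iterations, with the scale of the data and the starting point entering only through the logarithm. Each iteration solves one $n\times n$ linear system. Using Taylor models and known derivative bounds, we obtain $\widetilde O(\sqrt n\,\varepsilon^{-2/(3p-1)})$ such iterations when the derivative of order $p-1$ is Lipschitz, and a count polylogarithmic in $1/\varepsilon$ for analytic mappings. If the Jacobian is positive definite at a solution, a corrected sequence converges quadratically. No result needs nondegeneracy or strict complementarity.

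**Keywords** Affine scaling, Interior point, Variational inequality problem, Gaussian averaging, Iteration complexity

**MR Subject Classification** 90C33, 90C51, 65K15

## 1 Introduction

We study the following problem (VIP):

$$\text{find } x_*\in S=\{x\mid A_1x=b_1,\ A_2x\ge b_2\}\ \text{ with }\ \langle F(x_*),x-x_*\rangle\ge0\ \text{ for all }x\in S.$$

There are $n$ variables and $m$ inequalities. The set $S$ is bounded, and $F$ is monotone on $S$. Accuracy is measured by

$$\operatorname{gap}(x)=\max_{y\in S}\langle F(x),x-y\rangle .$$

Such problems describe traffic and market equilibria, where polynomial costs are common. Taji, Fukushima and Ibaraki [14] globalized Newton's method for strongly monotone $F$. Wang and Zhu [16] replaced their line search by an affine scaling trust region step. Their main result [16, Theorem 4.1] gives convergence, without a rate, when the Jacobian is positive definite on $S$, the iterates are bounded, and nondegeneracy and strict complementarity hold. Under strong monotonicity and strict complementarity they obtain a quadratic local rate [16, Theorem 5.1]. Each iteration solves an affine variational inequality.

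Newton-type methods that converge under monotonicity alone are known (see [13]), so the main question is how much work they need. There are three principal answers. Below, $\widetilde O$ hides logarithmic factors.

- Cutting plane methods take $\widetilde O(n)$ iterations (see [10, 15]).
- Path following takes $\widetilde O(\sqrt\nu)$ Newton steps if $F$ is compatible with a $\nu$-self-concordant barrier [11, Chapter 7]. The barrier of Lee and Sidford [7] has $\nu=\widetilde O(n)$. Affine monotone mappings are compatible, but already $F(x)=x^3$ on $[-1,1]$ is not, since $F''/F'$ is unbounded near $0$.
- For smooth $F$, proximal Newton and barrier methods have bounds polynomial in $1/\varepsilon$ [8, 9]. If the derivative of order $p-1$ is Lipschitz, the optimal dimension-free number of Taylor expansions was recently shown to be of order $\varepsilon^{-2/(3p-1)}$ [6, 18, 19]. That count leaves out the work of solving the model variational inequalities, which are nonlinear for $p\ge3$.

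In this paper we obtain the $\widetilde O(\sqrt n)$ bound without compatibility. We assume that a strictly feasible point and upper bounds on the data are known, and we work in exact arithmetic.

1. For every polynomial $F$ of degree $d$ that is monotone on $S$, $\sqrt n\,\mathrm{poly}(d,\log m)\log(1/\varepsilon)$ affine scaling iterations suffice (Theorem 4.1). Up to logarithms, this is for fixed $d$ the bound of [7] for linear programming.
2. If $F$ is monotone and its derivative of order $p-1\ge1$ is Lipschitz, the whole sequence of outer iterates converges to a solution. Gap $\varepsilon$ costs $\widetilde O(\sqrt n\,\varepsilon^{-2/(3p-1)})$ affine scaling iterations, all subproblems included (Theorem 4.2). For analytic $F$, models of logarithmic degree make the dependence on $1/\varepsilon$ polylogarithmic (Corollary 4.1).
3. If the Jacobian is also positive definite at a solution, one more linear system per iteration gives strictly feasible points that converge Q-quadratically (Theorem 5.1).

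The first result is the main one. The powers of $d$ and $\log m$ in it are large and have not been optimized.

Several ingredients come from earlier work. For gradient mappings, our centering equations are modelled on Gaussian variational approximation [2, 12]. Our constraint weights are a form of the Lewis weights used in [7]. The outer loop for smooth $F$ adapts [3, 6, 19] to inexact subproblems, and Section 5 uses active set identification as in [4]. The new part is a set of estimates for Gaussian averages of monotone polynomial mappings that depend only logarithmically on the dimension (Lemmas 4.2–4.4), and the step built on them.

Section 2 collects the tools and defines centering. Section 3 states the algorithms. Section 4 proves global convergence and the complexity bounds, and Section 5 treats the local rate.

## 2 Preliminaries

Let $x_0$ be strictly feasible. We eliminate the equalities with an orthonormal basis of $\ker A_1$ and discard inequalities that become constant. So we may assume that

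$$S=\{x\in\mathbb R^n\mid s_i(x):=a_i^Tx-b^i\ge0,\ i=1,\dots,m\},\qquad a_i\neq0,\quad m>n\ge1.$$

Put $\sigma=\min_i s_i(x_0)/\|a_i\|$, and let $D$ be a known upper bound on the diameter of $S$.

An unbounded polyhedron can be truncated by any box that contains $x_0$ and some solution $x_*$ in its interior. Indeed, let $x$ solve the truncated problem, and let $v$ be the normal to the box in its optimality condition. Monotonicity gives $\langle v,x-x_*\rangle\le0$, which forces $v=0$. So $x$ solves the original problem.

We write $\|\cdot\|$ for Euclidean and operator norms. For a pair $z=(h,X)$ of a vector and a matrix, $\|z\|^2=\|h\|^2+\|X\|_F^2$.

Suppose that $G$ is strongly monotone on $S$ with modulus $\mu$, and that $u$ and $\tilde u$ solve the variational inequalities on $S$ for $G$ and $\tilde G$. Adding the two inequalities gives

$$\mu\|u-\tilde u\|\le\|G(\tilde u)-\tilde G(\tilde u)\|.\tag{2.1}$$

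**Proposition 2.1** (Markov and Bernstein–Szegő inequalities, see [1]) *Let $f$ be a polynomial of degree at most $d$ with $0\le f\le Z$ on $[c-\eta,c+\eta]$. Then $|f'|\le d^2Z/(2\eta)$ on this interval, and $|f'(c)|\le(d/\eta)\sqrt{Zf(c)}$.*

**Proposition 2.2** (Hypercontractivity, see [5, Chapter 5]) *Let $f$ be a polynomial of degree at most $k$ in a standard Gaussian vector. Then $\|f\|_{L^r}\le(r-1)^{k/2}\|f\|_{L^2}$ for $r\ge2$. Consequently $\|f\|_{L^2}\le3^k\|f\|_{L^1}$.*

Throughout, $g$ is a standard Gaussian vector. We often integrate by parts in the form $E[g_if(g)]=E[\partial_if(g)]$.

Fix $d\ge1$ and put

$$q=\lceil C_0d^4\log m\rceil,\qquad \alpha=q^{-4},\qquad \tau=q^{-8}n^{-1/2},$$

where $C_0$ is a sufficiently large absolute constant. A *state* is a pair $(x,B)$ with $x\in\operatorname{int}S$ and $B$ an invertible $n\times n$ scaling matrix. Define

$$c_i=\frac{B^Ta_i}{s_i(x)},\qquad e_i=\frac{c_i}{\|c_i\|},\qquad \omega_i=(q\|c_i\|^2)^q,\qquad H=\sum_i\omega_ie_ie_i^T.$$

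For a polynomial mapping $P$, let $\tilde P(y)=B^TP(x+By)$ be its scaled form, and put

$$\bar P=E\tilde P(g),\qquad M+N=E\tilde P'(g),\qquad Uh=E\,\nabla^2\langle\tilde P,h\rangle(g).$$

Here $M$ is symmetric, $N$ is skew, and $U$ maps vectors to symmetric matrices. The residuals are

$$r=\bar P-\sum_i\omega_ic_i,\qquad R=M+H-I,\qquad \rho=\|(r,R)\|.$$

**Definition 2.1** *A state is centered for $P$ if $q\|c_i\|^2\le2$ for all $i$ and $\rho\le q^{-2}$.*

When $P=\nabla f$, the equations $r=0$, $R=0$ say that $(x,B)$ is stationary for $Ef(x+Bg)+\frac1{2q}\sum_i\omega_i-\log|\det B|$. In general there is no such potential.

## 3 Algorithm

The first algorithm works under the following assumption.

**Assumption A1** *$F$ is a polynomial mapping of degree at most $d$, monotone on $S$. A positive number $V\ge D\max_S\|F\|$ is known.*

**Algorithm 1**

**Step 1** Set $x=x_0$, $B=(\sigma/q)I$ and $P(y)=(q/\sigma)^2(y-x_0)$. Start Phase I.

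**Step 2** Compute $r,R,N,U$ for $P$ at $(x,B)$.

**Step 3** Solve the $n\times n$ system

$$(\alpha^{-1}I+N+\alpha U^*U)h=-r+\alpha U^*R,$$

and put $X=\alpha(Uh-R)$.

**Step 4** Replace $(x,B)$ by $(x+Bh,\ B(I+X))$.

**Step 5** In Phase I, $P$ has the form $t(\cdot-x_0)$. If $tD^2>\tau$, replace $P$ by $(1-\tau)P$. Otherwise set $P=(\tau/V)F$ and pass to Phase II. In later iterations, replace $P$ by $(1+\tau)P$. Return to Step 2.

With $z=(h,X)$, Step 3 is equivalent to

$$(\alpha^{-1}I+\mathcal K)z=-(r,R),\qquad \mathcal Kz:=(Nh+U^*X,\ -Uh).\tag{3.1}$$

Since $\mathcal K$ is skew, the solution exists, is unique, and satisfies $\|z\|\le\alpha\rho$.

No sampling is involved, because the mean of a monomial is an explicit polynomial in $x$ and $BB^T$. For fixed $d$, an iteration costs $O(n^{d+1}+n^4+mn^2)$ operations. For dense $F$ with $d\ge3$ and $m\le n^{d-1}$, this is the order of one evaluation of $F$.

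The second algorithm treats smooth mappings.

**Assumption A2** *$F$ is monotone on $S$ and of class $C^{p-1}$ near $S$, where $p\ge2$. Positive numbers $L$ and $V$ are known such that*

$$\|F^{(p-1)}(x)-F^{(p-1)}(y)\|\le p!\,L\|x-y\|\quad(x,y\in S),$$

$$V\ge\max\Big\{LD^{p+1},\ D\max_S\|F\|+D^2\max_S\|F'\|\Big\}.$$

Let $F_v$ be the Taylor polynomial of degree $p-1$ at $v\in S$. For $x\in S$,

$$\|F(x)-F_v(x)\|\le L\|x-v\|^p,\qquad \|F'(x)-F_v'(x)\|\le pL\|x-v\|^{p-1}.\tag{3.2}$$

Put $\kappa=(3p-1)/2$ and

$$t_k=\frac{k^\kappa}{LD^{p-1}},\quad \lambda_k=t_{k+1}-t_k,\quad \beta_k=\frac{\lambda_k}{t_{k+1}},\quad \Delta_k=\frac{D}{40(k+1)^{3/2}},\quad \delta_k=\frac{LD^{p+2}}{1200\,V(k+1)^{\kappa+2}}.$$

Since $8p\kappa\le40^{p-1}$, we have

$$\frac1{k+1}\le\beta_k\le\frac{\kappa}{k+1},\qquad 8p\lambda_kL\Delta_k^{p-1}\le1,\qquad \delta_k\le\frac{\Delta_k}{30}.\tag{3.3}$$

**Algorithm 2**

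**Step 1** Set $k=0$ and $w_0=0$.

**Step 2** Put $y_k=\beta_kx_0+(1-\beta_k)x_k$, $\hat x_k=y_k-\beta_kw_k$ and $J=1$. For $\theta\in[0,1]$ and $v\in S$, define the polynomial model

$$G_{\theta,v}(x)=\theta^{p-1}(\lambda_kF_v(x)+x-y_k)+(1-\theta^{p-1})(x-\hat x_k)+\frac18\Big(\frac{\theta\|x-v\|}{\Delta_k}\Big)^{2p}(x-v).$$

**Step 3** Put $v_{-1}=x_0$ and $J'=J+\lceil\log_2(D/\delta_k)\rceil$. For $j=0,\dots,J'$, let $\theta_j=\min\{j/J,1\}$ and apply Algorithm 1, with $d=2p+1$, to $G_{\theta_j,v_{j-1}}$. Stop it when Theorem 4.1 guarantees a gap of at most $\delta_k^2/2$, and call the result $v_j$.

**Step 4** If $\|v_{J'}-v_{J'-1}\|>4\delta_k$, double $J$ and repeat Step 3.

**Step 5** Set $x_{k+1}=v_{J'}$ and $w_{k+1}=(y_k-x_{k+1})/\beta_k$. Increase $k$ and return to Step 2.

## 4 Global Convergence

In Lemmas 4.1–4.6, $P$ has degree at most $d$ and is monotone on $S$. We work in the scaled variables of the given state and drop the tilde. Thus the current point is $0$ and $S=\{y\mid c_i^Ty\ge-1\text{ for all }i\}$. The constants in $O(\cdot)$ in these lemmas are absolute and do not depend on $C_0$. For $z=(h,X)$, put

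$$\xi_z=h+(I+X)g.$$

A Gaussian vector can leave $S$, where $P$ need not be monotone. The first lemma shows that inequalities valid on $S$ nevertheless survive averaging.

**Lemma 4.1** *Suppose that $q\|c_i\|^2\le2$ for all $i$.*

(a) *Let $\xi=h+Ag$, with $g$ of any dimension, $\|h\|\le1$ and $\|A\|\le2$. Let $f$ be a polynomial in $g$ of degree at most $d+1$ that is nonnegative whenever $\xi\in S$. Then $Ef\ge\frac12E|f|$.*

(b) *If $f$ is a polynomial of degree at most $d+1$, nonnegative on $S$, and $\|z\|\le1/q$, then $0\le Ef(\xi_z)\le2Ef(g)$.*

**Proof** (a) Each $c_i^T\xi$ has mean at least $-1/2$ and variance at most $8/q$. Hence

$$\Pr(\xi\notin S)\le me^{-q/64}\le9^{-d-1}/16.$$

By Cauchy–Schwarz and Proposition 2.2, the negative part of $f$ has mean at most $\frac14E|f|$. This proves (a).

(b) For $s\in[0,1]$, put $f_s(g)=f(\xi_{sz})$, $h'=(I+sX)^{-1}h$ and $X'=(I+sX)^{-1}X$. Integration by parts gives

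$$\frac{d}{ds}Ef_s=E[f_s\zeta],\qquad \zeta=\langle h'+X'g,g\rangle-\operatorname{tr}X',\qquad \|\zeta\|_{L^2}\le3\|z\|.$$

Let $k=d+1$. Proposition 2.2 and interpolation give

$$\|\zeta\|_{L^{2k}}\le6k\|z\|,\qquad \|f_s\|_{L^{2k/(2k-1)}}\le\|f_s\|_{L^1}^{1-1/k}\|f_s\|_{L^2}^{1/k}\le3\|f_s\|_{L^1}.$$

By Hölder's inequality and (a), $|\frac d{ds}Ef_s|\le36k\|z\|Ef_s\le(\log2)Ef_s$. Integrating over $s$ proves (b). ∎

From now through Lemma 4.6, the state is centered for $P$. Lemma 4.1(a) gives $M\succeq0$. Since $\|R\|\le1/6$,

$$\tfrac56I\preceq M+H\preceq\tfrac76I,\qquad \omega_i\le\tfrac76,\qquad \sum_i\omega_i=\operatorname{tr}H\le\tfrac76n.\tag{4.1}$$

Let $\mathcal I=\{i\mid q\|c_i\|^2\ge1/2\}$. The weights outside $\mathcal I$ sum to at most $m2^{-q}\le1/3$. So for every vector $y$,

$$\tfrac12\|y\|^2\le y^TMy+\sum_{i\in\mathcal I}\omega_i(e_i^Ty)^2,\qquad |e_i^Ty|\le\sqrt{2q}\,|c_i^Ty|\quad(i\in\mathcal I).\tag{4.2}$$

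To control the dependence of $M$ on the scaling matrix, we need a fact about the plane.

**Lemma 4.2** *Let $\Phi=(\Phi_1,\Phi_2)$ be a polynomial mapping of degree at most $d$, monotone on $[0,2]^2$, with $\Phi_i(u)=0$ whenever $u_i=0$. Then at the point $(1,1)$,*

$$|\partial_2\Phi_1|,\ |\partial_1\Phi_2|\le42d^4\sqrt{\Phi_1\Phi_2}.$$

**Proof** Put $\eta=1/(8d^2)$ and $\Omega=[1-\eta,1+\eta]^2$. Each $\Phi_i$ is nondecreasing in $u_i$ and starts at zero. Markov's inequality on $[0,u_i]$ gives $0\le\partial_i\Phi_i\le2d^2\Phi_i$ on $\Omega$. Thus changing $u_i$ alone within $\Omega$ changes $\Phi_i$ by a factor of at most $2$. Since the symmetric part of $\Phi'$ is positive semidefinite, we also have

$$|\partial_2\Phi_1+\partial_1\Phi_2|\le4d^2\sqrt{\Phi_1\Phi_2}\quad\text{on }\Omega.\tag{4.3}$$

Let $k=\max_i\Phi_i(1,1)$ and $Z=\max_i\max_\Omega\Phi_i$. On the segment $u_1=1$ of $\Omega$ we have $\Phi_2\le2k$. Proposition 2.1 gives $|\partial_1\Phi_2|\le(d/\eta)\sqrt{2kZ}$ there, and then (4.3) gives

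$$|\partial_2\Phi_1|\le(d/\eta+4d^2)\sqrt{2kZ}.$$

Integrating along the segment and then varying $u_1$, we obtain $\Phi_1\le2k+3d\sqrt{2kZ}$ on $\Omega$. The same bound holds for $\Phi_2$. Hence $Z\le2k+Z/2+9d^2k$, so $Z\le22d^2k$.

By symmetry assume that $k=\Phi_2(1,1)$. At $(1,1)$, Proposition 2.1 gives

$$|\partial_2\Phi_1|\le8d^3\sqrt{Z\Phi_1}\le38d^4\sqrt{\Phi_1\Phi_2}.$$

The other derivative is bounded by (4.3). ∎

Define

$$T(Y,X)=\sum_{a,i,b,j}Y_{ai}X_{bj}\,E\,\partial_i\partial_b\partial_jP_a(g),\qquad Q(h,X)=E\langle P'(g)(h+Xg),\,h+Xg\rangle.$$

**Lemma 4.3** *For symmetric $X$ and $Y$, $|T(Y,X)|\le q\|X\|_F\|Y\|_F$. For every $z=(h,X)$, with $X$ not necessarily symmetric, $0\le Q(z)\le O(q)\|z\|^2$.*

**Proof** Let $\Pi_1,\Pi_2$ be orthogonal projections. Take independent centered Gaussian vectors $g_0,g_1,g_2$ with covariances $I-(\Pi_1+\Pi_2)/2$, $\Pi_1/2$ and $\Pi_2/2$. Put $\xi=g_0+u_1g_1+u_2g_2$ and

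$$\Phi_i(u)=E\langle P(\xi),g_i\rangle=\tfrac12u_i\operatorname{tr}(\Pi_i\,EP'(\xi)).$$

For $u\in[0,2]^2$, the covariance of $\xi$ is at most $4I$. By Lemma 4.1(a),

$$\langle\Phi'(u)w,w\rangle=E\langle P'(\xi)(w_1g_1+w_2g_2),\,w_1g_1+w_2g_2\rangle\ge0.$$

At $(1,1)$ the vector $\xi$ is standard. There $\Phi_i\le\operatorname{rank}\Pi_i$ by (4.1), and integration by parts gives $\partial_2\Phi_1=\frac14T(\Pi_1,\Pi_2)$. Lemma 4.2 yields

$$|T(\Pi_1,\Pi_2)|\le168d^4\sqrt{\operatorname{rank}\Pi_1\cdot\operatorname{rank}\Pi_2}.$$

A positive semidefinite $X$ with eigenvalues $\mu_1\ge\dots\ge\mu_n\ge\mu_{n+1}=0$ equals $\sum_j(\mu_j-\mu_{j+1})\Pi^{(j)}$, where $\Pi^{(j)}$ is a projection of rank $j$. Moreover,

$$\sum_j(\mu_j-\mu_{j+1})\sqrt j=\sum_j\mu_j(\sqrt j-\sqrt{j-1})\le\sqrt{1+\log n}\,\|X\|_F.$$

Splitting $X$ and $Y$ into positive and negative parts gives $|T(Y,X)|\le O(d^4\log m)\|X\|_F\|Y\|_F$. This is the first claim.

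The quadratic form $Q$ is nonnegative by Lemma 4.1(a), so $\sqrt Q$ is a seminorm. We have

$$Q(h,0)=h^TMh,\qquad Q(0,X)=\operatorname{tr}(X^TMX)+T(X,X),$$

and $T(X,X)=0$ for skew $X$. The second claim follows by splitting $z$ into its vector, symmetric and skew parts. ∎

Let $\bar P(z)=EP(\xi_z)$ and $\mathcal J(z)=EP'(\xi_z)$, and let $M(z)$ be the symmetric part of $\mathcal J(z)$.

**Lemma 4.4** *For $z=(h,X)$ with $X$ symmetric and $\|z\|\le1/(2q)$,*

$$(\bar P(z),M(z))=(\bar P,M)+\mathcal Kz+\mathcal Az+O(q^3\|z\|^2),$$

*where $\mathcal A$ is linear, $\|\mathcal A\|=O(q)$, and $\langle\mathcal Az,z\rangle=Q(z)-\operatorname{tr}(XMX)$.*

**Proof** First allow arbitrary matrices $X$, and consider the polynomial mapping

$$\mathcal P(z)=\big(EP(\xi_z),\ E[P(\xi_z)g^T]\big)=\big(\bar P(z),\ \mathcal J(z)(I+X)\big).$$

Let $\mathcal M(z)$ be the symmetric part of $\mathcal P'(z)$. For $z'=(h',X')$,

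$$\langle\mathcal M(z)z',z'\rangle=E\langle P'(\xi_z)(h'+X'g),\,h'+X'g\rangle.$$

Let $\|z\|\le1/q$. We can write $h'+X'g=h''+X''\xi_z$ with $X''=X'(I+X)^{-1}$ and $h''=h'-X''h$, and then $\|(h'',X'')\|\le2\|z'\|$. Lemmas 4.1(b) and 4.3 give

$$0\le\langle\mathcal M(z)z',z'\rangle\le2Q(h'',X'')\le O(q)\|z'\|^2.$$

Proposition 2.1 on segments of half-length $1/(2q)$ now gives $\|\mathcal M'(z)\|=O(dq^2)$ for $\|z\|\le1/(2q)$. Symmetry of second derivatives implies the classical identity

$$\langle\mathcal P''[u,v],w\rangle=\langle\mathcal M'[u]v,w\rangle+\langle\mathcal M'[v]u,w\rangle-\langle\mathcal M'[w]u,v\rangle.$$

Therefore $\|\mathcal P''\|=O(q^3)$ on that ball.

Since $\mathcal J(z)$ is a block of $\mathcal P'(z)$, we have $\|\mathcal J(z)-\mathcal J(0)\|=O(q^3\|z\|)$ in operator norm. In the identity

$$\mathcal J(z)=\mathcal J(z)(I+X)-\mathcal J(0)X-(\mathcal J(z)-\mathcal J(0))X,$$

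the first term is a component of $\mathcal P$, the second is linear, and the third has Frobenius norm $O(q^3\|z\|^2)$. Hence $(\bar P(z),M(z))$ differs from its linearization at $0$ by $O(q^3\|z\|^2)$.

Now let $X$ be symmetric. Integration by parts shows that the linear term is

$$\big((M+N)h+U^*X,\ Wh+TX\big).$$

Here $Wh$ is the derivative of $M(\cdot)$ in the direction $(h,0)$, and $TX$ is the symmetric matrix with $\langle TX,Y\rangle=T(Y,X)$ for all symmetric $Y$. So

$$\mathcal Az=(Mh,\ (U+W)h+TX).$$

Differentiating the second expression for $\mathcal P$ gives

$$Q(z)=\langle\mathcal P'(0)z,z\rangle=\langle\mathcal Az,z\rangle+\operatorname{tr}(XMX).$$

In particular, $\langle(U+W)h,X\rangle=Q(h,X)-Q(h,0)-Q(0,X)$. Lemma 4.3 gives $\|U+W\|=O(q)$, and so $\|\mathcal A\|=O(q)$. ∎

The operator $\mathcal K$ may be large, which is why (3.1) treats it implicitly.

**Lemma 4.5** *Steps 3 and 4 of Algorithm 1 produce a state that is centered for the same $P$, with residual $\rho_+\le q^{-2}-4q^{-8}$.*

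**Proof** We have $\|z\|\le\alpha\rho\le q^{-6}$. Put

$$u_i=c_i^Th,\qquad \chi_i=e_i^TXe_i,\qquad \pi_i=\|(I+X)e_i\|^2=1+2\chi_i+\|Xe_i\|^2.$$

The new point is strictly feasible, $I+X$ is invertible, and $c_i^+=(I+X)c_i/(1+u_i)$. By (4.1), $q\|c_i\|^2\le(7/6)^{1/q}$, so $q\|c_i^+\|^2\le2$.

The new residuals are $(I+X)\hat r$ and $(I+X)\hat R(I+X)$, where

$$\hat r=\bar P(z)-\sum_i\frac{\omega_i\pi_i^q}{(1+u_i)^{2q+1}}c_i,\qquad \hat R=M(z)+\sum_i\frac{\omega_i\pi_i^{q-1}}{(1+u_i)^{2q}}e_ie_i^T-(I+X)^{-2}.$$

Let $\eta_i^2=(e_i^Th)^2+\|Xe_i\|^2$. Then $|u_i|,|\chi_i|\le\eta_i\le\|z\|$, and $\sum_i\omega_i\eta_i^2\le\frac76\|z\|^2$ by (4.1). Taylor expansion gives

$$\pi_i^q(1+u_i)^{-2q-1}=1+2q\chi_i-(2q+1)u_i+O(q^2\eta_i^2),$$

$$\pi_i^{q-1}(1+u_i)^{-2q}=1+(2q-2)\chi_i-2qu_i+O(q^2\eta_i^2).$$

Together with Lemma 4.4, this yields

$$(\hat r,\hat R)=(r,R)+\mathcal Kz+\mathcal Ez+O(q^3\|z\|^2),\qquad \mathcal E=\mathcal A+\mathcal B,\tag{4.4}$$

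where, with primes referring to $z'$,

$$\langle\mathcal Bz,z'\rangle=\sum_i\omega_i\big[2q(\chi_i-u_i)(\chi_i'-u_i')+u_iu_i'-2\chi_i\ch_i'\big]+2\langle X,X'\rangle .$$

Here the last product in the bracket is $\chi_i\chi_i'$. Cauchy–Schwarz gives $\|\mathcal B\|=O(q)$.

We next bound $\mathcal E$ from below on all pairs $z$ with symmetric $X$. We have $\chi_i^2\le3(\chi_i-u_i)^2+\frac32u_i^2$ and $\sum_i\omega_i\chi_i^2\le\operatorname{tr}(XHX)$. Hence

$$\begin{aligned}\langle\mathcal Ez,z\rangle&\ge Q(z)+\tfrac14\sum_i\omega_iu_i^2+2\|X\|_F^2-\tfrac32\operatorname{tr}(X(M+H)X)\\&\ge Q(z)+\tfrac14\sum_i\omega_iu_i^2+\tfrac14\|X\|_F^2.\end{aligned}$$

On the other hand, $h^TMh=Q(h,0)\le2Q(z)+2Q(0,X)$. So (4.2) and Lemma 4.3 give

$$\tfrac12\|h\|^2\le2Q(z)+O(q)\|X\|_F^2+2q\sum_i\omega_iu_i^2.$$

Thus $\langle\mathcal Ez,z\rangle\ge\|z\|^2/(Cq)$ and $\|\mathcal E\|\le Cq$ for an absolute constant $C$. It follows that

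$$\|I-\alpha\mathcal E\|^2\le1-2q^{-5}/C+C^2q^{-6}.$$

By (3.1), the first three terms on the right of (4.4) sum to $-(I-\alpha\mathcal E)z/\alpha$. Therefore

$$\rho_+\le(1+q^{-6})^2\big(\|I-\alpha\mathcal E\|\rho+O(q^3\alpha^2\rho^2)\big)\le\big(1-q^{-5}/C+O(q^{-6})\big)\rho.$$

For large $C_0$ this is at most $(1-4q^{-6})q^{-2}$. ∎

**Lemma 4.6** *If $(x,B)$ is centered for $P$, then $\langle P(y),x-y\rangle\le4n$ for all $y\in S$.*

**Proof** The statement is invariant under scaling, so let $x=0$. Put

$$\gamma=E\langle P(g)-P(y),g-y\rangle,\qquad \Gamma=\sum_i\omega_i|c_i^Ty|.$$

Lemma 4.1(a) gives $\gamma\ge0$, and integration by parts gives $\gamma=\operatorname{tr}M-\langle\bar P,y\rangle+\langle P(y),y\rangle$. Since $c_i^Ty\ge-1$, we have $-c_i^Ty\le2-|c_i^Ty|$. The definition of $r$ and (4.1) now give

$$-\langle P(y),y\rangle+\gamma+\Gamma\le\operatorname{tr}M+2\operatorname{tr}H+\rho\|y\|\le3n+q^{-2}\|y\|.\tag{4.5}$$

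It remains to bound $\|y\|$. For $\xi,v\in S$, Markov's inequality on the segment from $v$ to $\xi$ gives

$$\langle P'(\xi)(\xi-v),\xi-v\rangle\le d^2\langle P(\xi)-P(v),\xi-v\rangle.$$

Using $v=y$ and $v=0$, we obtain for $\xi\in S$

$$\langle P'(\xi)y,y\rangle\le2d^2\big[\langle P(\xi)-P(y),\xi-y\rangle+\langle P(\xi)-P(0),\xi\rangle\big].$$

By Lemma 4.1(a), $y^TMy\le2d^2(\gamma+\operatorname{tr}M)$. So (4.2) yields

$$\tfrac12\|y\|^2\le2d^2(\gamma+2n)+\sqrt{2q}\,\Gamma\|y\|.$$

Hence $\|y\|\le2d\sqrt{\gamma+2n}+2\sqrt{2q}\,\Gamma\le q(\gamma+\Gamma+2n)$. Substitution in (4.5) completes the proof. ∎

We return to the original variables.

**Theorem 4.1** *Let $S$ be a polytope with a strictly feasible point $x_0$, and let Assumption A1 hold. All iterates of Algorithm 1 are strictly feasible. In Phase II, where $P=tF$, they satisfy*

$$\operatorname{gap}(x)\le d\sqrt{32nV/t}.\tag{4.6}$$

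*Every accumulation point solves (VIP). For $0<\varepsilon\le V$, the gap is at most $\varepsilon$ after*

$$O\Big(\sqrt n\,(d^4\log m)^8\,\log\frac{dmDV}{\sigma\varepsilon}\Big)$$

*iterations, and at all later iterations. The implied constant is absolute.*

**Proof** We show by induction that the state is always centered for the current $P$. Initially $\tilde P(y)=y$ and $\|c_i\|\le1/q$. Thus $\rho\le2mq^{-q}\le q^{-2}$.

At a fixed state, put $|P|=\|(\bar P,M)\|$. This is a seminorm, and changing $P$ changes $\rho$ by at most the seminorm of the difference. By Lemma 4.5, it suffices to show that the change in Step 5 has seminorm at most $4q^{-8}$.

At a centered state, Cauchy–Schwarz and (4.1) give

$$\Big\|\sum_i\omega_ic_i\Big\|^2\le\|H\|\sum_i\omega_i\|c_i\|^2\le n.$$

Hence $|P|\le1+\sqrt n+\frac76\sqrt n\le4\sqrt n$. Multiplication by $1\pm\tau$ therefore changes $\rho$ by at most $4q^{-8}$.

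For the switch between phases, let $G$ be a polynomial mapping of degree at most $d$, monotone on $S$, with $D\max_S\|G\|\le\tau$. The scaled polytope contains the unit ball. On that polytope, $\langle\tilde G(\xi),u\rangle\le\tau$ for unit vectors $u$, and $\langle\tilde G(\xi),\xi\rangle\le\tau$. By Lemma 4.1(a), $\|E\tilde G(g)\|\le\tau$, and the symmetric part of $E\tilde G'(g)$ is positive semidefinite with trace at most $\tau$. So $|G|\le2\tau$. Both mappings involved in the switch are of this kind, and $4\tau\le4q^{-8}$. This completes the induction.

In Phase II, let $y$ attain $\gamma=\operatorname{gap}(x)$ and put $\psi(s)=\langle F(x+s(y-x)),x-y\rangle$. On $[0,1]$ we have $|\psi|\le V$, so $|\psi'|\le2d^2V$. Lemma 4.6 gives

$$4n/t\ge s\psi(s)\ge s\gamma-2d^2Vs^2.$$

Taking $s=\gamma/(4d^2V)$ proves (4.6). Since $t\to\infty$ and the gap is continuous, accumulation points are solutions.

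Phase I takes $O(\tau^{-1}\log(q^2D^2/(\sigma^2\tau)))$ iterations. Phase II reaches $t\ge32d^2nV/\varepsilon^2$ in $O(\tau^{-1}\log(32d^2nV^2/(\tau\varepsilon^2)))$ iterations. Adding these proves the bound. ∎

We now turn to Algorithm 2. Let $u_k$ solve the variational inequality on $S$ for $\lambda_kF(x)+x-y_k$, and put $\ell_k=\|\hat x_k-u_k\|$. The continuation argument in the next lemma is a version of the anchored tensor method of [3, 19].

**Lemma 4.7** *Under Assumption A2, every model $G_{\theta,v}$ is strongly monotone on $S$ with modulus $7/8$. Iteration $k$ of Algorithm 2 makes $O((1+p\ell_k/\Delta_k)\log(D/\delta_k))$ calls to Algorithm 1 and returns a point with $\|x_{k+1}-u_k\|\le2\delta_k$.*

**Proof** We omit the index $k$. Put

$$G_\theta(x)=\theta^{p-1}(\lambda F(x)+x-y)+(1-\theta^{p-1})(x-\hat x).$$

This mapping is strongly monotone with modulus $1$. Call its solution $u(\theta)$.

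Let $\vartheta=\theta\|x-v\|/\Delta$. By (3.2) and (3.3), the symmetric part of $G_{\theta,v}'(x)$ is at least $(1-\vartheta^{p-1}/8+\vartheta^{2p}/8)I\succeq\frac78I$. So a point with model gap at most $\delta^2/2$ is within $\delta$ of the exact model solution $v^+$.

For $\vartheta\le1$ we also have $\|G_{\theta,v}(x)-G_\theta(x)\|\le\frac3{16}\|x-v\|$. Applying (2.1) in both directions gives

$$\theta\|v-u(\theta)\|\le\Delta\ \Longrightarrow\ \|v^+-u(\theta)\|\le\tfrac3{14}\|v-u(\theta)\|,\tag{4.7}$$

$$\theta\|v^+-v\|\le\Delta\ \Longrightarrow\ \|v^+-u(\theta)\|\le\tfrac3{16}\|v^+-v\|.\tag{4.8}$$

If the algorithm reaches Step 5, the last model has $\|v^+-v\|\le5\delta\le\Delta$. Then (4.8) gives the asserted accuracy.

For $\theta<1$, monotonicity gives $\langle G_1(u(\theta)),u(1)-u(\theta)\rangle\le0$. The inequality defining $u(\theta)$ then gives $\langle u(\theta)-\hat x,u(1)-u(\theta)\rangle\ge0$. Hence $\|u(\theta)-\hat x\|\le\ell$ for all $\theta$.

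For $1\le j\le J$ we have

$$G_{\theta_{j-1}}=aG_{\theta_j}+(1-a)(\cdot-\hat x),\qquad a=(1-1/j)^{p-1}.$$

So (2.1) yields $\|u(\theta_j)-u(\theta_{j-1})\|\le p\ell/j$.

Suppose that $J\ge2p\ell/\Delta$. We claim that $\|v_j-u(\theta_j)\|\le\Delta J/(2j+2)$ for $0\le j\le J$. For $j=0$ the model is exact, so the claim holds. If it holds for $j-1$, then $\|v_{j-1}-u(\theta_j)\|\le\Delta J/j$, and (4.7) gives

$$\|v_j-u(\theta_j)\|\le\frac{3\Delta J}{14j}+\frac\Delta{30}\le\frac{\Delta J}{4j}\le\frac{\Delta J}{2j+2}.$$

For $j>J$ the error stays below $\Delta$, and (4.7) gives $\|v_j-u(1)\|\le4^{J-j}D+\frac43\delta$. The last two points are thus within $2\delta$ of $u(1)$, and the algorithm proceeds to Step 5. Summing over the doublings of $J$ gives the count. ∎

**Theorem 4.2** *Let $S$ be a polytope with a strictly feasible point $x_0$, and let Assumption A2 hold. The iterates $x_k$ of Algorithm 2 are strictly feasible and converge to the solution of (VIP) nearest to $x_0$. Moreover,*

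$$\operatorname{gap}(x_k)\le7LD^{p+1}k^{-(3p-1)/2}\qquad(k\ge1).\tag{4.9}$$

*For $0<\varepsilon\le LD^{p+1}$, put $\Theta=p+\log(mDV/(\sigma\varepsilon))$. The total number of iterations of Algorithm 1 needed to reach gap $\varepsilon$ is*

$$O\Big(\sqrt n\,\Big(\frac{LD^{p+1}}{\varepsilon}\Big)^{2/(3p-1)}p^{34}(\log m)^8\,\Theta^2\Big),$$

*with an absolute implied constant.*

**Proof** Let bars denote the ideal sequences obtained when each proximal problem is solved exactly. Put $\zeta_k=\bar x_k-x_0$. Then

$$\zeta_{k+1}=(1-\beta_k)\zeta_k-\beta_k\bar w_{k+1}.$$

For $k\ge1$ we have $\bar w_k/t_k\in F(\bar x_k)+N_S(\bar x_k)$, where $N_S$ is the normal cone. Monotonicity gives

$$\langle(1-\beta_k)\bar w_{k+1}-\bar w_k,\ \zeta_{k+1}-\zeta_k\rangle\ge0,$$

which also holds trivially for $k=0$. We substitute

$$\zeta_{k+1}-\zeta_k=-\beta_k(\zeta_k+\bar w_{k+1}),\qquad (1-\beta_k)(\zeta_{k+1}-\zeta_k)=-\beta_k(\zeta_{k+1}+\bar w_{k+1}).$$

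For the potential $\Psi_k=\langle\bar w_k,\zeta_k\rangle+\frac12\|\bar w_k\|^2$ of [6], this yields

$$\Psi_{k+1}+\tfrac12\|\bar w_{k+1}-\bar w_k\|^2\le\Psi_k.$$

Since $\Psi_0=0$ and $\|\zeta_k\|\le D$,

$$\|\bar w_k\|\le2D,\qquad \sum_k\|\bar w_{k+1}-\bar w_k\|^2\le D^2.\tag{4.10}$$

The proximal map is nonexpansive by (2.1). So Lemma 4.7 gives

$$(k+1)^\kappa\|x_{k+1}-\bar x_{k+1}\|\le k^\kappa\|x_k-\bar x_k\|+D(k+1)^{-2}.$$

Thus $\|y_k-\bar y_k\|$, $\|u_k-\bar x_{k+1}\|$ and $\|x_{k+1}-\bar x_{k+1}\|$ are each at most $2D(k+1)^{-\kappa}$. As $\kappa\ge5/2$, both $w_{k+1}$ and $w'_{k+1}:=(y_k-u_k)/\beta_k$ are within $4D(k+1)^{-3/2}$ of $\bar w_{k+1}$. In particular, their norms are at most $6D$. Since $\ell_k=\beta_k\|w'_{k+1}-w_k\|$, (3.3) and (4.10) give

$$\sum_k(k+1)^2\ell_k^2=O(p^2D^2).\tag{4.11}$$

The definition of $u_k$ gives $\operatorname{gap}(u_k)\le D\|w_{k+1}'\|/t_{k+1}\le6D^2/t_{k+1}$. The gap is Lipschitz on $S$ with constant $V/D$, and $\|x_{k+1}-u_k\|\le2\delta_k$. This proves (4.9).

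Convergence follows by the standard argument for anchored proximal iterations (see [17]). The solution set is nonempty, closed and convex. Let $x_*$ be its point nearest to $x_0$. From $\langle\bar y_k-\bar x_{k+1},\bar x_{k+1}-x_*\rangle\ge0$ we get

$$t_{k+1}\|\bar x_{k+1}-x_*\|^2\le t_k\|\bar x_k-x_*\|^2+2\lambda_k\langle x_0-x_*,\bar x_{k+1}-x_*\rangle.$$

All accumulation points of $\{\bar x_k\}$ are solutions, so the last inner product has nonpositive upper limit. Summing and dividing by $t_{k+1}\to\infty$ shows that $\bar x_k\to x_*$. Hence $x_k\to x_*$.

Finally, put $K=\lceil(7LD^{p+1}/\varepsilon)^{1/\kappa}\rceil$. By (4.11) and Cauchy–Schwarz, $\sum_{k<K}\ell_k/\Delta_k=O(pK)$. Since $y_k\in S$ and $\|w_k\|\le6D$, the number

$$V_k=2\lambda_kV+7D^2+D^2(D/\Delta_k)^{2p}$$

can be used as the bound in Assumption A1 for every model of iteration $k$. For $k<K$, both $\log(D/\delta_k)$ and $\log(V_k/\delta_k^2)$ are $O(\Theta)$. Lemma 4.7 therefore gives $O(p^2K\Theta)$ calls to Algorithm 1. By Theorem 4.1, each takes $O(\sqrt n\,p^{32}(\log m)^8\Theta)$ iterations. ∎

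Because this bound is polynomial in $p$, the order can grow with the accuracy.

**Corollary 4.1** *Let $S$ and $x_0$ be as above, and let $F$ be monotone on $S$ and analytic near $S$. Suppose that $\Lambda>0$ and $0<\varrho\le D$ are known with $\|F^{(j)}(x)\|\le j!\,\Lambda\varrho^{-j}$ for all $j\ge0$ and $x\in S$. For $0<\varepsilon\le\Lambda D$, Algorithm 2 with $p=2+\lceil\log(\Lambda D^2/(\varrho\varepsilon))\rceil$ reaches gap $\varepsilon$ within*

$$O\Big(\sqrt n\,(D/\varrho)^{2/3}\log^{C}\frac{m\Lambda D^3}{\sigma\varrho\varepsilon}\Big)$$

*iterations of Algorithm 1, where $C$ is an absolute constant.*

**Proof** Apply Theorem 4.2 with $L=\Lambda\varrho^{-p}$ and $V=2\Lambda D(D/\varrho)^p$. We have

$$\Big(\frac{LD^{p+1}}\varepsilon\Big)^{2/(3p-1)}=\Big(\frac D\varrho\Big)^{2/3}\Big(\frac{\Lambda D}{\varepsilon}\Big(\frac D\varrho\Big)^{1/3}\Big)^{2/(3p-1)}\le e\Big(\frac D\varrho\Big)^{2/3}.$$

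The quantities $p$, $\log m$ and $\Theta$ are polynomially bounded in the stated logarithm. ∎

This corollary counts iterations. For dense Taylor models of growing degree, forming each linear system can take quasi-polynomial time.

## 5 Properties of the Local Convergence Rate

We finish by showing that the quadratic rate of [16] can be kept without strict complementarity or nondegeneracy.

Let $\{x_k\}$ be generated by either algorithm, and put $\tilde x_1=x_1$. For $k\ge1$, let $I_k=\{i\mid s_i(x_k)\le1/k\}$ and consider the linear system in $v$

$$s_i(v)=0\ \ (i\in I_k),\qquad F(\tilde x_k)+F'(\tilde x_k)(v-\tilde x_k)\in\operatorname{span}\{a_i\mid i\in I_k\}.\tag{5.1}$$

If it has a unique solution $v$ and $v\in S$, form

$$v'=v+\min\{1,\|v-\tilde x_k\|^2\}(x_0-v).$$

Set $\tilde x_{k+1}=v'$ if $v'$ is defined and $\|v'-x_{k+1}\|\le1/(k+1)$. Otherwise set $\tilde x_{k+1}=x_{k+1}$.

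**Theorem 5.1** *Under the hypotheses of Theorem 4.1 or Theorem 4.2, every $\tilde x_k$ is strictly feasible and $\|\tilde x_k-x_k\|\le1/k$. If $F'(x_*)$ is positive definite at a solution $x_*$, then $\tilde x_k\to x_*$ and*

$$\|\tilde x_{k+1}-x_*\|=O(\|\tilde x_k-x_*\|^2),$$

*with a constant depending on the problem.*

**Proof** The point $v'$ either equals $\tilde x_k$ or is a convex combination of $v$ and $x_0$ with positive weight on $x_0$. So strict feasibility follows by induction. The distance bound is part of the construction.

Positive definiteness gives $\langle F(x)-F(x_*),x-x_*\rangle\ge\mu\|x-x_*\|^2$ for $x\in S$ near $x_*$, with some $\mu>0$. By monotonicity along rays from $x_*$ and boundedness of $S$, this holds on all of $S$ with a smaller $\mu$. Thus $\mu\|x_k-x_*\|^2\le\operatorname{gap}(x_k)$.

By (4.6) or (4.9), $\|x_k-x_*\|=o(1/k)$. Consequently $\|\tilde x_k-x_*\|=O(1/k)$, and for large $k$ the set $I_k$ is exactly the active set $I_*$ at $x_*$.

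For large $k$, the matrices $F'(\tilde x_k)$ are uniformly positive definite, so (5.1) has a unique solution $v$. Since $S$ is polyhedral, $F(x_*)$ lies in the span of the $a_i$ with $i\in I_*$. The vector $v-x_*$ is orthogonal to this span. Hence

$$\langle F'(\tilde x_k)(v-x_*),v-x_*\rangle=\langle F(x_*)-F(\tilde x_k)-F'(\tilde x_k)(x_*-\tilde x_k),\ v-x_*\rangle.$$

The Jacobian is Lipschitz on $S$, so $\|v-x_*\|=O(\|\tilde x_k-x_*\|^2)$. For large $k$ the inactive constraints hold at $v$, and thus $v\in S$. Also

$$\|v'-x_*\|=O(\|\tilde x_k-x_*\|^2)=O(k^{-2}).$$

Therefore $\|v'-x_{k+1}\|=o(1/k)$, and $v'$ is accepted for all large $k$. ∎

We have not shown that the factor $\sqrt n$ in Theorem 4.1 is optimal. A smaller power of $n$ would also improve the bound of [7] for linear programming. Reducing the powers of $d$ and $\log m$, and testing the method with larger steps, are left for future work.
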